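# Tight Approximation Thresholds for Truthful Spectrum Auctions with Spatial and Temporal Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study spectrum auctions in which each of $n$ buyers requests one channel in a geographical area during a fixed time interval. What polynomial time can achieve depends on whether the benchmark allocation keeps a guard margin between areas.

1. Suppose the benchmark separates simultaneous users of a channel by a fixed fraction $\delta\in(0,1]$ of the larger area's size. For arbitrary polygons and disks, we give a mechanism that is truthful in expectation for values, times and areas, and obtains a $1-1/e-\varepsilon$ fraction of this benchmark. Obtaining $1-1/e+\varepsilon$ is NP-hard, already for triangles.
2. Without a margin, no ratio $(\log n)^{1-\varepsilon}$ is achievable unless NP has randomized quasi-polynomial algorithms. This holds for one channel, equal bids and disks of varying radii. For publicly known disks, a deterministic truthful mechanism achieves $O(\log n)$ on any number of channels.

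## I. Introduction

A radio channel can be leased to several buyers if they use it in different places or at different times. Either kind of reuse is tractable on its own. On one channel, time intervals can be scheduled optimally, and disk-shaped areas admit an approximation scheme [8]. A secondary market needs both kinds together, with payments that make honest reporting optimal.

Sun et al. [1] formulated this problem and proposed mechanisms with ratio $1-1/e$. Their analysis compares against an integer program that allows only one simultaneous winner among the neighbors of a request, even when that request loses. Consider one channel, unit bids, and a large disk containing $n-1$ disjoint small disks, all with the same interval. The program has value $1$, while the optimum is $n-1$. Their analysis therefore leaves open what can be guaranteed against the true optimum.

We answer this question for their Area model, under two benchmarks.

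*With any fixed guard margin in the benchmark, the threshold is $1-1/e$.* Our mechanism accepts polygons and disks of unrelated sizes, and any number of channels with different license areas. It is truthful in expectation, and its output is always conflict-free (Theorem 3). A better constant is NP-hard to obtain, even for triangles and without incentive constraints (Theorem 4).

*Without a margin, the threshold for disks is $(\log n)^{1-o(1)}$.* When the disks are public, splitting the time axis gives a deterministic truthful $O(\log n)$ mechanism (Theorem 5). We prove that no algorithm improves the exponent unless NP has randomized quasi-polynomial algorithms (Theorem 6). Under that assumption, the constant guarantee sought in [1] is impossible even for one channel.

Section II defines the model, and Section III gives the mechanism design framework. Sections IV and V treat the two benchmarks. Section VI reviews related work, and Section VII concludes.

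## II. Preliminaries

### A. Spectrum Auction Model

There are $m$ channels and $n$ buyers. Channel $j$ has a license area $\mathcal A_j$. Buyer $i$ reports an area $D_i$, a nonempty interval $[a_i,d_i)$ and a bid $b_i\ge0$. Each $D_i$ is a nondegenerate closed polygon or disk, and all data are rational. The buyer is *eligible* for channel $j$ if $D_i\subseteq\mathcal A_j$. We assume that this can be tested in polynomial time.

Two requests *conflict* if their areas meet and their intervals overlap. An allocation gives each winner one eligible channel, with no conflict on any channel.

The *size* $w_i$ of an area is its diameter. Sizes and separations are measured in the maximum norm. A set of requests is *$\delta$-separated* if any two members with overlapping intervals satisfy
$$\operatorname{dist}(D_i,D_k)\ge\delta\max(w_i,w_k).$$

### B. Problem Formulation

The social efficiency of a winner set $Q$ is $b(Q)=\sum_{i\in Q}b_i$. Let $\mathrm{OPT}$ be its maximum over all allocations. Let $\mathrm{OPT}_\delta$ be its maximum over allocations that are $\delta$-separated on every channel.

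A winner receives exactly the reported area and interval. She obtains her value $v_i$ if these contain her true area and interval, and obtains zero otherwise. Utility is value minus payment. A mechanism is *truthful* if honest reporting always maximizes utility, and *truthful in expectation* if it always maximizes expected utility.

## III. A Strategyproof Auction Framework

Both upper bounds use the following framework, which combines known techniques [5]–[7]. Call a set *admissible* if the benchmark permits it on one channel, ignoring eligibility. Thus admissible means conflict-free for $\mathrm{OPT}$, and $\delta$-separated for $\mathrm{OPT}_\delta$.

A *$\rho$-range* associates with the reports a nonempty family $\mathcal F$ of conflict-free sets such that:

- **(F1)** $\mathcal F$ is closed under subsets. Whether $Q\in\mathcal F$ depends only on public data and on the areas and intervals of members of $Q$. Membership is preserved when a member shrinks a privately reported area or interval.
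- **(F2)** For any nonnegative weights, a heaviest member of $\mathcal F$ can be found in polynomial time.
- **(F3)** For any nonnegative weights, every admissible set has a subset in $\mathcal F$ with at least $1/\rho$ of its weight.

Let $\mathcal F_j$ consist of the sets in $\mathcal F$ whose members are all eligible for channel $j$. Zero weights and very large weights let (F2) exclude buyers or force one in.

The deterministic mechanism processes the channels in order. Channel $j$ receives the set $Q_j\in\mathcal F_j$ of unassigned buyers with the largest total bid. Ties are broken by $\sum_{i\in Q_j}2^i$, which a small perturbation of the weights implements. Winners pay their critical bids.

**Theorem 1.** *Given a $\rho$-range, this mechanism is truthful and runs in polynomial time. It obtains at least $1/(1+\rho)$ of the benchmark, and at least $1/\rho$ when $m=1$.*

*Proof.* Run the procedure without buyer $i$. Let $U_j$ be the buyers available at step $j$, and let $Q'_j$ be the chosen set. Put
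$$\theta_{ij}=b(Q'_j)-\max\{b(Q):Q\subseteq U_j,\ Q\cup\{i\}\in\mathcal F_j\},$$
with $\theta_{ij}=\infty$ if no such $Q$ exists. Let $\theta_i=\min_j\theta_{ij}\ge0$. It is computable by (F2).

The runs with and without $i$ agree until $i$ is selected. Hence she wins if $b_i>\theta_i$ and loses if $b_i<\theta_i$. The threshold does not depend on $b_i$, and by (F1), enlarging her request cannot lower it. A request that does not cover her needs gives her no value. Truthfulness follows.

Let $Q$ be the set of all winners, and let $O_j$ be the benchmark's set on channel $j$. By (F3), $b(O_j\setminus Q)\le\rho\, b(Q_j)$. Summing over $j$ bounds the benchmark by $(1+\rho)b(Q)$. For $m=1$, apply (F3) directly. ∎

The randomized mechanism solves the linear program
$$\max\sum_i b_ix_i\quad\text{subject to}\quad x_i=\sum_j\sum_{Q\in\mathcal F_j:\,i\in Q}x_{jQ}\le1,\quad \sum_{Q\in\mathcal F_j}x_{jQ}\le1,\quad x_{jQ}\ge0.$$
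Each channel $j$ independently draws $Q$ with probability $x_{jQ}$. Put $\gamma=1-(1-1/m)^m\ge1-1/e$. By the AM–GM inequality and concavity, buyer $i$ is drawn with probability
$$p_i\ge1-(1-x_i/m)^m\ge\gamma x_i.$$
A drawn buyer is kept with probability $\gamma x_i/p_i$, on one channel that drew her. If kept, she pays
$$\frac1{x_i}\Big(\mathrm{LP}_{-i}-\sum_{k\ne i}b_kx_k\Big),$$
where $\mathrm{LP}_{-i}$ is the optimum without her.

**Theorem 2.** *Given a $\rho$-range, this mechanism is truthful in expectation and runs in polynomial time. In expectation it obtains at least $(1-1/e)/\rho$ of the benchmark.*

*Proof.* Separation for the dual program is weighted optimization over $\mathcal F_j$. The ellipsoid method therefore gives an optimum with polynomial support. By (F3), its value is at least $1/\rho$ of the benchmark. Each buyer wins with probability exactly $\gamma x_i$, which gives the ratio.

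Payments lie in $[0,b_i]$ by (F1) and optimality. A request that does not cover the buyer's needs is therefore unprofitable. Any other report gives expected utility
$$\gamma\Big(v_ix_i+\sum_{k\ne i}b_kx_k-\mathrm{LP}_{-i}\Big).$$
By (F1), the resulting $x$ is also feasible under her honest report. That report maximizes this expression over all such $x$. ∎

## IV. Allocation with Ratio $1-1/e-\varepsilon$ under a Guard Margin

### A. Optimal Allocation of Hulls

Fix $\delta\in(0,1]$ and $\varepsilon\in(0,1)$. Let $K=\lceil4/\varepsilon\rceil$, and choose an integer $C>2/\delta$ with $C\equiv1\pmod{K+1}$.

Each pair $(a,c)\in\{1,\dots,K\}^2$ defines a hierarchy of half-open square cells. Its side lengths are $\sigma=C^e$ for all integers $e\equiv c\pmod K$. At side length $\sigma$, the grid lines in both directions lie at
$$\sigma\Big(\mathbb Z+\frac a{K+1}\Big).$$
The congruence on $C$ makes these grids nested. Each cell has $C^{2K}$ children, and every bounded set lies in some cell.

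The *home* of an area is the smallest cell containing it. Its *hull* is the union of those children of its home that it meets. Shrinking an area cannot enlarge its hull: either the home stays the same, or the new home lies in a child belonging to the old hull.

Call a set of requests *compatible* if members with overlapping intervals have disjoint hulls. Let $\mathcal F$ consist of the sets that are compatible in at least one of the $K^2$ hierarchies. These sets are conflict-free, and (F1) holds.

**Lemma 1.** *The family $\mathcal F$ satisfies (F2).*

*Proof.* Fix a hierarchy and a root cell containing all areas. Only cells on paths from the root to homes matter, and there are polynomially many. All times below are reported endpoints.

Let $H(X,\tau,\tau')$ be the best weight of a compatible set with homes inside $X$ and intervals inside $[\tau,\tau')$. Fix $X$ and $\tau$. For a vector $\mathbf u=(u_Y)$ indexed by the children of $X$, with $u_Y\ge\tau$, define $H'(\mathbf u)$ similarly, requiring each request that meets child $Y$ to lie in $[\tau,u_Y)$. Then $H(X,\tau,\tau')=H'(\tau',\dots,\tau')$.

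If no selected request has home $X$, the best weight is $\sum_Y H(Y,\tau,u_Y)$.

Otherwise let $i$ be a selected request with home $X$ and latest start. Every other selected request with home $X$ that shares a child with $i$ ends by $a_i$. Every deeper selected request inside the hull of $i$ either ends by $a_i$ or starts at or after $d_i$. The weight is therefore at most
$$b_i+\sum_{Y\subseteq\operatorname{hull}(i)}H(Y,d_i,u_Y)+H'(\mathbf u'),$$
where $u'_Y=a_i$ for children in the hull, and $u'_Y=u_Y$ for the others.

Conversely, for every $i$ with home $X$ that fits the windows, the solutions in this expression form a compatible set. Taking the maximum over these cases gives an exact recurrence, with $n^{O(C^{2K})}$ states per cell. ∎

### B. The Approximation Ratio

**Theorem 3.** *For fixed $\delta\in(0,1]$ and $\varepsilon>0$, there is a polynomial-time mechanism that is truthful in expectation for values, intervals and areas, with expected efficiency at least $(1-1/e-\varepsilon)\mathrm{OPT}_\delta$. There is also a deterministic truthful polynomial-time mechanism with efficiency at least $(1/2-\varepsilon)\mathrm{OPT}_\delta$, and at least $(1-\varepsilon)\mathrm{OPT}_\delta$ for one channel.*

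*Proof.* By Theorems 1 and 2, it suffices to prove (F3) with $1/\rho=1-\varepsilon$. Choose $(a,c)$ uniformly. For an area of size $C^e\le w<C^{e+1}$, let $\sigma$ be the smallest side length in the hierarchy that is at least $C^{e+2}$.

For all but two values of $c$, we have $\sigma\le C^{e+K-1}$. The children then have side at most $w/C$. Also $w<\sigma/(K+1)$, so grid lines at side length $\sigma$ meet the area's bounding box for at most two values of $a$.

With probability at least $1-4/K$, neither exception occurs. The home then has side at most $\sigma$, and the hull lies within distance $w/C$ of the area. Since $2/C<\delta$, the members of a $\delta$-separated set with this property are compatible. Some hierarchy therefore retains a $1-\varepsilon$ fraction of the weight. ∎

### C. Optimality of the Ratio

Both of our lower bounds use the same system of indices. Let $N$ be prime and $\Sigma=\mathbb Z_N^3$. For $t=(t^1,t^2,t^3)$ and $z=(r,u,w)$ in $\Sigma$, put
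$$\lambda(t,z)=u+t^1w+t^2\in\mathbb Z_N.$$
Every *fiber* $\Sigma(t,y)=\{z:\lambda(t,z)=y\}$ has $N^2$ elements.

**Lemma 2.** *Let $t$ be uniform in $\Sigma$.*

*(a) For fixed $z$, the value $\lambda(t,z)$ is uniform. For fixed $y$, drawing $z$ uniformly from $\Sigma(t,y)$ gives a uniform pair conditioned on $\lambda=y$, and $z$ is then uniform.*

*(b) For fixed $y$ and $\phi:\Sigma\to[0,1]$,*
$$\mathbb E_t\Big|\operatorname*{avg}_{\Sigma(t,y)}\phi-\operatorname*{avg}_{\Sigma}\phi\Big|\le N^{-1/2}.$$

*Proof.* Part (a) follows from the shift $t^2$ and the equal fiber sizes. For (b), first average out $r$. The $N$ values $u=y-t^1w-t^2$, one for each $w$, are uniform and pairwise independent. The fiber average thus has the correct mean and variance at most $1/N$. ∎

Fix a number $h$ of levels. An *index of level $k$* is a tuple
$$(t_{\le k},z_{\ge k})=(t_1,\dots,t_k,z_k,\dots,z_h)\in\Sigma^{h+1}.$$
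Each level has $L=N^{3(h+1)}$ indices. We create one request with bid $1$ for each index, so $n=hL$. Its *label* is $y_k=\lambda(t_k,z_k)$. Its interval starts at $0.t_1\cdots t_k$, read in base $N^3$, and has length $N^{-3k}$. Two intervals overlap exactly when one time string is a prefix of the other.

We use Feige's coverage theorem [12], in the form described in [13], [14], [21]. For every $\eta>0$ there are constants $h,\Gamma$ with the following property. Given sets $S_{g,a}\subseteq U$, where $1\le g\le G$ and $a\in\mathbb Z_h$, with each element in at most $\Gamma$ sets, it is NP-hard to distinguish two cases:

- **Yes:** some choice of one set for each $g$ covers $U$.
- **No:** for every $\beta\ge0$, any $\beta G$ sets cover at most a $1-e^{-\beta}+\eta$ fraction of $U$.

The second condition is usually stated for bounded $\beta$. It is vacuous when $\beta\ge\ln(1/\eta)$.

**Theorem 4.** *For fixed $\delta\in(0,1]$ and $\varepsilon>0$, with the number of channels part of the input, it is NP-hard to distinguish $\mathrm{OPT}_\delta=n$ from $\mathrm{OPT}\le(1-1/e+\varepsilon)n$. This holds for unit bids, triangular requests and license areas that are unions of triangles.*

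*Proof.* Take $\eta=\varepsilon/3$ and a polynomially bounded prime $N\ge\max(|U|/\eta,4^\Gamma/\eta^2)$. Map $\mathbb Z_N$ onto $U$ by a map $\varphi$ whose preimage sizes differ by at most one. Channels are the pairs $(g,a)$. A level-$k$ request with label $y$ will be eligible for $(g,a)$ exactly when $\varphi(y)\in S_{g,a+k}$.

*Areas.* Start with a segment on the horizontal axis. Divide it into $2|\Sigma|$ equal parts, keep the odd-numbered parts, and recurse. This gives nested segments $J(z_{\ge k})$ for $k=h,\dots,1$. Scale them so that level $1$ has length $1$. Distinct segments of one level are separated by at least their length.

A level-$k$ request has a triangle with base $J(z_{\ge k})$ and apex at height $1/k$. Place the apex above the interior of the last of the $2|\Sigma|$ equal parts of its base, and make all apexes distinct.

No apex belongs to another triangle. Higher levels are too flat, lower levels do not lie above that part, and triangles of the same level reach that height only at their own apexes. Taking each license area to be the union of its intended triangles therefore realizes the prescribed eligibility. Two triangles meet exactly when their bases are nested.

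*Yes case.* Suppose the sets $S_{g,a_g}$ cover $U$. Devote channel $(g,a_g-k)$ to level $k$. Every request can then be served, and each level is $1$-separated.

*No case.* Fix an allocation. For $\omega=(t,z)\in\Sigma^{2h}$, let $i_k(\omega)$ be the request with index $(t_{\le k},z_{\ge k})$. Call a channel *committed to $k$ at $\omega$* if both of the following hold:

1. It serves $i_k(\omega')$ for some $\omega'$ differing from $\omega$ at most in $t_k$.
2. It serves $i_k(\omega'')$ for some $\omega''$ differing from $\omega$ at most in $z_k$.

A channel cannot be committed to two levels $k<\ell$. Otherwise, take the second witness for $k$ and the first for $\ell$, and make both changes to $\omega$. Since $i_k$ ignores $t_\ell$ and $i_\ell$ ignores $z_k$, both witnesses match the resulting point. They therefore conflict.

Let $E_{k,y}$ be the event that some channel committed to $k$ is eligible for label $y$ at level $k$. If $i_k(\omega)$ is served, then $E_{k,y_k}$ holds.

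Fix $y$ and all coordinates other than $t_k,z_k$. Condition 1 depends only on $z_k$, and condition 2 only on $t_k$. Hence $E_{k,y}$ is a union of at most $\Gamma$ product sets. Its section at any $t_k$ is one of at most $2^\Gamma$ fixed subsets of $\Sigma$. For uniform $\omega$, Lemma 2 gives
$$\Pr[E_{k,y}\mid y_k=y]\le\Pr[E_{k,y}]+2^\Gamma N^{-1/2}\le\Pr[E_{k,y}]+\eta.$$

Suppose $\beta_k(\omega)G$ channels are committed to $k$. Then $E_{k,y}$ holds for at most a $1-e^{-\beta_k}+2\eta$ fraction of the labels $y$. Since $\sum_k\beta_k\le h$, concavity bounds the served fraction by
$$3\eta+\mathbb E\,\frac1h\sum_k(1-e^{-\beta_k})\le1-\frac1e+\varepsilon.$$
The reduction is polynomial because $h$ is constant. ∎

## V. Allocation of Disks without a Guard Margin

### A. A Logarithmic Mechanism

We use the following case of the shifting theorem of Erlebach, Jansen and Seidel [8]. From the geometry of $n$ disks alone, one can compute four subfamilies that together contain every disk. Within each, a maximum-weight set of disjoint disks can be found exactly in polynomial time, for any nonnegative weights.

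Put $Q$ in $\mathcal F$ if the time axis can be partitioned into half-open intervals, called blocks, such that:

- each member's interval lies in one block;
- the members in each block have disjoint disks, all from one subfamily.

**Theorem 5.** *For publicly known disks and any number of channels, there is a deterministic polynomial-time mechanism, truthful for values and intervals, with efficiency at least $\mathrm{OPT}/(5+4\log_2n)$.*

*Proof.* Property (F1) is immediate. Block boundaries can be moved to reported endpoints, so dynamic programming over the last boundary gives (F2).

For (F3), take a conflict-free set and its median starting time $\tau$. The requests whose intervals contain $\tau$ have disjoint disks and form one class. At most half of the set lies entirely before $\tau$, and at most half lies entirely after it. Recurse on both sides and merge classes of equal depth, with a block boundary at $\tau$.

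This gives at most $1+\log_2n$ classes. Keep the heaviest class, and in each of its blocks keep the heaviest subfamily. Theorem 1 applies with $\rho=4(1+\log_2n)$. ∎

### B. Placing the Disks

The rest of this section proves the lower bound. We reuse the indices, labels and intervals of Section IV-C. Write $z_k=(r_k,s_k)$, where $0\le r_k<N$ and $0\le s_k<N^2$ encodes $(u,w)$. Labels do not depend on $r_k$.

A *site* is a tuple $p=(z_1,\dots,z_h)$. Two sites are *$k$-close* if they agree on $(s_k,z_{k+1},\dots,z_h)$.

**Lemma 3.** *There are disks $D_k(p)$, with rational descriptions of $O(h^2\log N)$ bits and computable in time $N^{O(h)}$, such that:*

*(a) for $k<\ell$, the disks $D_k(p)$ and $D_\ell(p')$ meet exactly when $p,p'$ are $k$-close;*

*(b) the disks $D_k(p)$ and $D_k(p')$ are disjoint whenever $z_{\ge k}\ne z'_{\ge k}$.*

*Proof.* Set $W=100N^{3h}$, $R_k=W^{5k}$ and
$$X(p)=\sum_k(10r_k+W^3s_k)R_k.$$
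Successive place values grow by a factor of at least $W$. Let $\zeta$ be the place value of the most significant digit in which $p,p'$ differ. Then
$$\zeta/2\le|X(p)-X(p')|\le N^2\zeta.\tag{1}$$

Rank the sites by $X$, starting from zero. Let $\psi$ be the piecewise linear function with $\psi(X(p))=\operatorname{rank}(p)/W^2$. It is increasing and bounded by $1/W$. Define
$$P(p)=\Big(X(p),\int_0^{X(p)}\psi\Big),\qquad \mathbf n(p)=\big(\psi(X(p)),-1\big).$$
Let $D_k(p)$ have center $P(p)+R_k\mathbf n(p)$ and radius $R_k\|\mathbf n(p)\|_2$. It touches the convex graph of $\int\psi$ at $P(p)$ and lies on or below the tangent there.

The height of $P(p)$ above the tangent at $P(p')$ is
$$\beta=\int_{X(p')}^{X(p)}\big(\psi(x)-\psi(X(p'))\big)\,dx.$$
Some two consecutive sites between $p$ and $p'$ differ in the digit of place value $\zeta$. Their gap is at least $\zeta/2$, and on this gap the integrand has average absolute value at least $1/(2W^2)$. Thus
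$$\frac{\zeta}{4W^2}\le\beta\le\frac{|X(p)-X(p')|}{W}.\tag{2}$$

*Sites that are not $k$-close.* Here $\zeta\ge W^3R_k$, so $\beta\ge WR_k/4$. Every point of $D_k(p)$ is within $3R_k$ of $P(p)$. This disk therefore lies strictly above the tangent at $P(p')$ and misses every $D_\ell(p')$.

*Sites that are $k$-close, at equal levels.* If $r_k\ne r'_k$, then (1) and the monotonicity of $\psi$ separate the centers horizontally by at least $5R_k$. The radii sum to less than $3R_k$. This completes (b).

*Sites that are $k$-close, at levels $k<\ell$.* Now $|X(p)-X(p')|\le WR_k/10$, so $\beta\le R_k/10$. Let $\mathbf v=P(p)+R_k\mathbf n(p)-P(p')$. Then
$$\mathbf v\cdot\mathbf n(p')\ge R_k-\beta\ge R_k/2,\qquad \|\mathbf v\|_2\le WR_k.$$
It follows that $\|\mathbf v\|_2^2\le2R_\ell\,\mathbf v\cdot\mathbf n(p')$. This says that the center of $D_k(p)$ lies in $D_\ell(p')$, and proves (a).

Finally, round all radii down to integers. Disjoint disks remain disjoint. In the last case, the smaller disk's center stays within distance $1$ of the larger disk, so they still meet. ∎

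### C. The Reduction

Let $\Phi$ be a list of $N$ conjunctions, called *terms*, indexed by $y\in\mathbb Z_N$. Term $y$ has literals $l_1(y),\dots,l_q(y)$, with repetitions allowed. Assume that some term $\bot$ is contradictory. Let $\operatorname{val}(\Phi)$ be the largest fraction of terms satisfied by one assignment.

For a literal $l$, let $\nu_l$ be the distribution of the term containing a uniformly random occurrence of $l$. If $l$ never occurs, let $\nu_l$ be concentrated on $\bot$. Put
$$\pi_y=\frac1q\sum_{j=1}^q\nu_{\neg l_j(y)}.$$
No assignment satisfies both $y$ and a term in the support of $\pi_y$.

Consider the request with index $(t_{\le\ell},z_{\ge\ell})$ and label $y$. For each $k<\ell$, draw $y'\sim\pi_y$ and then draw $z_k$ uniformly from $\Sigma(t_k,y')$. These draws are independent across digits and requests. They complete a site $p$, and the request receives the disk $D_\ell(p)$. There is one channel, licensed everywhere.

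A *group* consists of the $N$ requests of one level $k$ that share $(t_{\le k},s_k,z_{>k})$. Its members have the same label. Lemma 3 describes all conflicts:

> Requests of the same level never conflict. At each lower level $k$, a request conflicts with exactly the members of one group, namely the group specified by its own time string and site.

### D. Bounding the Efficiency

Mark an arbitrary collection of groups. Let $f_k(t_{\le k},z_{\ge k})\in\{0,1\}$ indicate whether an index belongs to a marked group. Call a request *free* if its own group is marked and none of the lower groups that it conflicts with is marked.

For a distribution $\nu$ on labels, let $\mathsf E_k^\nu$ average over $z_k$ by drawing $y'\sim\nu$ and then a uniform element of $\Sigma(t_k,y')$. Let $\mathsf E_k$ average uniformly over $z_k$. The symbol $\mathbb E$ averages uniformly over all remaining digits.

Define functions of $(t_{\le k},z_{>k})$ by
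$$A_0^y=1,\qquad A_k^y=\mathsf E_k^{\pi_y}\big[(1-f_k)A_{k-1}^y\big].$$
Thus $A_k^y$ is the probability that the random digits drawn for label $y$ avoid all marked groups up to level $k$. The expected number of free requests is $LV(f)$, where
$$V(f)=\sum_{k=1}^h\mathbb E\big[f_kA_{k-1}^{y_k}\big].$$

**Lemma 4.** *Every marking satisfies $V(f)\le h\operatorname{val}(\Phi)+q^2+qh^2N^{-1/2}$.*

*Proof.* For each literal $l$, define a potential with values in $[0,1]$:
$$B_0^l=1,\qquad B_k^l=\frac1q\,\mathsf E_k^{\nu_l}\big[(1-f_k)B_{k-1}^l\big]+\Big(1-\frac1q\Big)\mathsf E_kB_{k-1}^l.$$
By Lemma 2(a), $\mathbb E\,\mathsf E_k^\nu\phi=\mathbb E\phi$ whenever $\phi$ does not depend on $t_k$. This applies to $B_{k-1}^l$. Telescoping gives
$$\sum_k\mathbb E\,\mathsf E_k^{\nu_l}\big[f_kB_{k-1}^l\big]=q\sum_k\big(\mathbb EB_{k-1}^l-\mathbb EB_k^l\big)\le q.\tag{3}$$

*Comparing $A$ with the potentials.* Fix $y$ and $j$. Write $l=\neg l_j(y)$ and $\Delta_k^{y,j}=\max(A_k^y-B_k^l,0)$. In the recurrence for $A_k^y$, use $A_{k-1}^y\le B_{k-1}^l+\Delta_{k-1}^{y,j}$. Keep the factor $1-f_k$ only on $B_{k-1}^l$ in the $j$-th component of $\pi_y$. This yields
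$$\Delta_k^{y,j}\le\mathsf E_k^{\pi_y}\Delta_{k-1}^{y,j}+\frac1q\sum_{j'\ne j}\Big|\mathsf E_k^{\nu_{\neg l_{j'}(y)}}B_{k-1}^l-\mathsf E_kB_{k-1}^l\Big|.$$
The first term has expectation $\mathbb E\Delta_{k-1}^{y,j}$. By Lemma 2(b), each absolute value has expectation at most $N^{-1/2}$. Hence
$$\mathbb E\Delta_k^{y,j}\le kN^{-1/2}.\tag{4}$$

*Decoding an assignment.* Fix $k$ and $(t_{<k},z_{\ge k})$. These determine all the numbers $B_{k-1}^l$. Set a variable $\xi$ to true exactly when $B_{k-1}^{\neg\xi}>B_{k-1}^{\xi}$. Every false literal $l$ then satisfies $B_{k-1}^{\neg l}\le B_{k-1}^l$. An unsatisfied term contains a false literal, so for every $y$,
$$A_{k-1}^y\le\mathbf 1[y\text{ is satisfied}]+\sum_jB_{k-1}^{l_j(y)}+\sum_j\Delta_{k-1}^{y,j}.\tag{5}$$

Substitute $y=y_k$, multiply by $f_k$, and take expectations. By Lemma 2(a), $y_k$ is uniform and independent of $(t_{<k},z_{\ge k})$. The first term therefore contributes at most $\operatorname{val}(\Phi)$. By (4), the last contributes at most $qhN^{-1/2}$.

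Let $o_l$ be the number of occurrences of literal $l$. The middle term contributes
$$\sum_l\frac{o_l}{N}\,\mathbb E\,\mathsf E_k^{\nu_l}\big[f_kB_{k-1}^l\big].$$
Since $\sum_lo_l=qN$, inequality (3) bounds its sum over $k$ by $q^2$. ∎

**Lemma 5.** *Suppose $N\ge q^2h^4$. The auction always has $\mathrm{OPT}\ge hL\operatorname{val}(\Phi)$. With probability at least $1-e^{-L/h}$, it also has*
$$\mathrm{OPT}\le L\big(h\operatorname{val}(\Phi)+q^2+2\big).$$

*Proof.* Fix an optimal assignment and select all requests whose labels it satisfies. Labels are equidistributed, so there are $hL\operatorname{val}(\Phi)$ such requests. If a request with label $y$ conflicts with a lower request, the lower label lies in the support of $\pi_y$. The selected set is therefore conflict-free.

For the upper bound, fix a marking before the sites are drawn. The $hL$ events that individual requests are free are independent. By Hoeffding's inequality, their count exceeds $L(V(f)+1)$ with probability at most $e^{-2L/h}$. There are $2^{hL/N}\le e^{L/h}$ markings. With the stated probability, the bound holds for all of them.

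Given a conflict-free set, mark the groups that it meets. All its members are then free. Lemma 4 completes the proof. ∎

### E. The Lower Bound

We use the PCP theorem of Samorodnitsky and Trevisan [15]. For every integer $\kappa\ge1$, SAT has a nonadaptive verifier with logarithmic randomness, $\kappa^2+2\kappa$ queries, completeness at least $1/2$ and soundness at most $2^{1-\kappa^2}$. Each random string has at most $2^{2\kappa}$ accepting answer patterns.

**Theorem 6.** *Fix $\varepsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog} n})$, no randomized polynomial-time algorithm always has expected efficiency at least $\mathrm{OPT}/(\log n)^{1-\varepsilon}$. This holds for one channel, unit bids and disks with $O(\log^2n)$-bit descriptions.*

*Proof.* Fix $\kappa>6/\varepsilon$ and a formula of length $s$. Write one term for each random string and accepting pattern. Pad with contradictory terms to exactly $2^{2\kappa}$ terms per string. The resulting list has value at least $2^{-3\kappa}$ if the formula is satisfiable, and at most $2^{-\kappa^2}$ otherwise.

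Take the conjunctions of all ordered $r$-tuples of terms. This raises the value to its $r$-th power. Choose the least $r$ for which
$$h:=2^{\kappa^2r}\ge(\log s)^\kappa.$$
Then $r=O(\log\log s)$, $h=\operatorname{polylog}s$ and $q=O(\log h)$.

Repeat the list until it has at least $q^2h^4$ terms. Add at least one contradictory term to reach a prime length $N$, at most doubling the length. The two cases are now
$$\operatorname{val}(\Phi)\ge\tfrac12h^{-3/\kappa}\qquad\text{and}\qquad\operatorname{val}(\Phi)\le1/h.$$
By Lemma 5, the optimum is at least $\frac12h^{1-3/\kappa}L$ in the first case. In the second it is at most $(q^2+3)L$, with probability $1-o(1)$. For large $s$, the gap is at least $h^{1-4/\kappa}$.

We have $\log N=O(\log s\log\log s)=O(h^{2/\kappa})$. Hence $\log n=O(h^{1+2/\kappa})$, and the reduction takes quasi-polynomial time. The choice of $\kappa$ gives
$$\rho:=(\log n)^{1-\varepsilon}=o(h^{1-4/\kappa}).$$
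An algorithm with expected efficiency at least $\mathrm{OPT}/\rho$ obtains $\mathrm{OPT}/(2\rho)$ with probability at least $1/(2\rho)$. Running it $O(\rho)$ times distinguishes the two cases with bounded error. ∎

## VI. Literature Reviews

Zhou et al. [2] designed truthful auctions with spatial reuse. Hoefer, Kesselheim and Vöcking [3] obtained guarantees in terms of the inductive independence number of the conflict graph, and Hoefer and Kesselheim [4] gave universally truthful mechanisms with a logarithmic loss. That parameter is unbounded for area requests with time intervals, since small long requests and large short requests form complete bipartite conflict graphs. Our model and the target $1-1/e$ come from Sun et al. [1].

Theorem 1 is an instance of the greedy iterative packing of Chekuri and Gamzu [5]. Theorem 2 combines the rounding of Fleischer et al. [6] with the payments of Lavi and Swamy [7]. Theorem 5 applies the median splitting of Agarwal, van Kreveld and Suri [11].

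The shifted grids in Section IV follow [8], [9]. The closest predecessor of Theorem 3 is the scheme of Adamaszek, Chalermsook and Wiese [10] for planar rectangles that may be shrunk slightly. Our requests have a third dimension, time, in which no slack is used. In Theorem 4, rotating the sets of a coverage instance among the levels follows Feige and Vondrák [14]. The new step is to force each channel to choose one level using only space and time.

For Theorem 6, the closest work concerns boxes in three dimensions. Chlebík and Chlebíková [16] proved APX-hardness of packing them. Tomon [17] obtained nearly logarithmic packing and piercing gaps by sampling hierarchical blocks, and Lemma 5 uses a similar union bound. Tomon [18] also constructed triangle-free box graphs with independence ratio $O(\log\log n/\log n)$. Those two results are extremal bounds and do not give computational hardness. We know of no published superconstant hardness for disks with time intervals. Our indices resemble the layered verifier of Dinur et al. [19], and the use of accepting patterns as vertices goes back to Feige et al. [20].

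## VII. Conclusion

Against a benchmark with a fixed guard margin, the approximation threshold for area requests is $1-1/e$, and mechanisms that are truthful in expectation approach it. Against the exact optimum, the best ratio for disks is $(\log n)^{1-o(1)}$, under the assumption of Theorem 6.

Three questions remain. The first is whether a deterministic truthful mechanism can approach $1-1/e$ against the margin benchmark with many channels. The second is whether Theorem 3 can be made practical, since its running-time exponent grows rapidly as $\delta$ and $\varepsilon$ decrease. The third is the threshold for disks whose radii differ by only a polynomial factor. Our hard instances use a quasi-polynomial factor.
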